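# An Integer Recurrence for Avoiding Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo and Chandrasekaran showed that a linear program in standard form, with integer data and full row rank, can be made primal-nondegenerate in polynomial time, keeping its feasibility and boundedness status and creating no new optimal basis. We give a short proof in which one comparison of integers replaces the analysis of polynomials in ϵ. The proof also covers their particular perturbation, whose printed constants fail in exceptional cases. We repair the constants, and show that they need no repair when the matrix has at least two rows and no repeated columns.

**Keywords:** linear programming, degeneracy, perturbation, Horner's rule.

## 1. Introduction

An algorithm for linear programming is usually easier to analyze on nondegenerate problems. Megiddo and Chandrasekaran [5, Theorem 3.9] justified this restriction by giving an explicit perturbation of polynomial size. The underlying method is due to Charnes [1], and its lexicographic form to Dantzig, Orden and Wolfe [2]. A version for systems of inequalities appears in Kaibel and Kukharenko [4, Lemma 5.4].

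The proof in [5] estimates three families of polynomials in ϵ and obtains three successive thresholds. The shortest earlier route we know perturbs along the columns of the matrix, as Charnes did. It still expands each basic variable in powers of ϵ, isolates the lowest nonzero term and bounds the remaining terms. It then transfers optimality through the reduced costs.

This note repeats a single step instead: multiply the right-hand side by an integer $N$ and add a column. The only estimate needed, apart from the usual bound on a determinant, is that *a nonzero multiple of $N$ keeps its sign when a number of absolute value less than $N$ is added to it*. We need no root bound, tail estimate, limit, dual problem or gap between objective values.

The step is Horner's rule for a perturbation of Charnes' type, so the contribution is the proof and not the perturbed problem. Encoding lexicographic signs by powers of a large integer is also a familiar device; see, for example, Frank and Tardos [3]. Section 3 gives the complete reduction. Section 4 applies the same argument to the exact formula of [5].

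## 2. Preliminaries

Fix $A\in\mathbb Z^{m\times n}$ of rank $m$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. Only the right-hand side will vary, so we write

$$P(b)\qquad \text{Maximize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0 .$$

A *basis* is a nonsingular $m\times m$ submatrix $B$ of $A$. Its *basic solution* equals $B^{-1}b$ on the columns of $B$ and zero elsewhere. The basis is *feasible* or *optimal* if this solution is. (Remark 4.4 treats a wider meaning of "optimal".)

As in [5], the problem is (primal-)*nondegenerate* if $b$ lies in the span of no set of fewer than $m$ columns. Since independent columns extend to a basis, this says that for every basis $B$ all coordinates of $B^{-1}b$ are nonzero.

We use two textbook facts, valid for any right-hand side (see [6]).

**(F1)** A feasible problem has a feasible basis. If it is also bounded, it has an optimal basis.

**(F2)** A feasible problem is unbounded if and only if some $r\ge0$ satisfies $Ar=0$ and $c^Tr>0$.

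We say that $P(b')$ *resolves* $P(b)$ if

1. $P(b')$ is nondegenerate;
2. the two problems are both infeasible, both unbounded, or both feasible and bounded;
3. every optimal basis of $P(b')$ is optimal in $P(b)$.

Together with polynomial size, these are the conclusions of [5, Theorem 3.9]. They are unaffected when $b'$ is multiplied by a positive number.

Let $M=\max|A_{ij}|$ and $\Delta=m!\,M^m$. For a basis $B$ and an index $i$, call

$$f(v)=|\det B|\,(B^{-1}v)_i$$

a *basic form*. By Cramer's rule, $f(v)$ is, up to sign, the determinant of $B$ with its $i$th column replaced by $v$. Hence $f$ is a nonzero linear form with integer coefficients, and

$$|f(v)|\le\Delta\qquad\text{whenever }\|v\|_\infty\le M. \tag{1}$$

## 3. The recurrence and its consequences

Let $d_1,\dots,d_m\in\mathbb Z^m$ be linearly independent, and let $N$ be an integer such that

$$N>|f(d_j)|\qquad\text{for every basic form } f\text{ and every } j. \tag{2}$$

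Define

$$b^{(0)}=b,\qquad b^{(j)}=N\,b^{(j-1)}+d_j\quad(j=1,\dots,m),\qquad b'=b^{(m)} .$$

Thus $b'=N^mb+w$, where $w=\sum_j N^{m-j}d_j$.

**Proposition 3.1.** *For every basic form $f$ we have $f(b')\neq0$. If $f(b)\ne0$, then $f(b')$ has the sign of $f(b)$.*

*Proof:* The integers $s_j=f(b^{(j)})$ satisfy

$$s_j=Ns_{j-1}+f(d_j).$$

They are not all zero, since $f$ cannot vanish on all of $d_1,\dots,d_m$. If $s_{j-1}\ne0$, then $|Ns_{j-1}|\ge N>|f(d_j)|$, so $s_j$ is nonzero and has the sign of $s_{j-1}$. Hence the sequence acquires a sign and keeps it to the end. ∎

**Proposition 3.2.** *If $w=Au$ for some $u\ge0$, then $P(b')$ resolves $P(b)$.*

*Proof:* By Proposition 3.1, $P(b')$ is nondegenerate, and a negative coordinate of $B^{-1}b$ stays negative in $B^{-1}b'$. So every feasible basis of $P(b')$ is feasible in $P(b)$, and by (F1), $P(b)$ is feasible if $P(b')$ is. Conversely, if $x$ is feasible in $P(b)$, then $N^mx+u$ is feasible in $P(b')$. The problems also agree on boundedness, because the condition in (F2) does not involve the right-hand side.

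Now let $B$ be optimal in $P(b')$, and let $x'$ and $x$ be its basic solutions for $b'$ and $b$. We have seen that $x$ is feasible. Let $z$ be any feasible point of $P(b)$. On the columns of $B$ we have $x'>0$, and on the other columns $z-x=z\ge0$. Hence $x'+t(z-x)$ is feasible in $P(b')$ for some $t>0$. Since $x'$ is optimal, $c^Tz\le c^Tx$. ∎

It remains to choose $N$ and the vectors $d_j$.

**Theorem 3.3.** *Let $d_1,\dots,d_m$ be any linearly independent columns of $A$, and let $N>\Delta$ be an integer. Then $P(b')$ resolves $P(b)$. For $N=\Delta+1$, it has polynomial size and can be computed in polynomial time.*

*Proof:* Condition (2) follows from (1), and $w$ is by definition a nonnegative combination of columns. So Proposition 3.2 applies. The columns are found by Gaussian elimination. For $N=\Delta+1$, each of the $m$ steps lengthens the entries of the right-hand side by $O(m\log(2mM))$ bits. ∎

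## 4. The perturbation of Megiddo and Chandrasekaran

As in [5], assume $c\neq0$. Let $\gamma=\max_j|c_j|$, let $e\in\mathbb Z^n$ be the vector of ones, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb Z^m$. In our notation, the right-hand side and the constants of [5] are

$$\tilde b(\epsilon)=b+\epsilon KAe+(\epsilon,\epsilon^2,\dots,\epsilon^m)^T,\qquad K=\frac{\Delta^2}{M},\qquad \epsilon_2=\frac1{2m^2\Delta^4\gamma}.$$

Here $K$ is an integer with $K\ge\Delta$, and $K>1$ unless $m=M=1$. Theorem 3.9 of [5] is stated for $P(\tilde b(\epsilon_2/2))$.

**Remark 4.1.** That statement needs two small corrections.

(a) Take $A=(-1)$, $b=0$ and $c=1$. Then $K=1$ and $\tilde b(\epsilon)=0$, so the perturbed problem is degenerate for every $\epsilon$.

(b) Take $A=(2,\dots,2)\in\mathbb Z^{1\times16}$, $b=-1$ and $c=e$. Then $K=2$, $\epsilon_2/2=1/64$ and $\tilde b(1/64)=1/64$, so an infeasible problem becomes feasible. The cause is that $Ae$ can grow with $n$, while $\epsilon_2$ does not depend on $n$.

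**Theorem 4.2.** *Suppose $K>1$. For every integer $N\ge(n+1)K\Delta$, the problem $P(\tilde b(1/N))$ resolves $P(b)$. In particular, $P(\tilde b(\epsilon))$ resolves $P(b)$ and has polynomial size*

(i) *for $\epsilon=\epsilon_2/2$, provided that $n<4m^2M\Delta\gamma$;*

(ii) *for $\epsilon=\epsilon_2/(2n)$, with no restriction on $n$.*

*Proof:* Take $d_1=KAe+e_1$ and $d_j=e_j$ for $j\ge2$, so that $b'=N^m\,\tilde b(1/N)$. These vectors are independent, since their determinant $1+K(Ae)_1$ is congruent to $1$ modulo $K$. By (1), $|f(d_j)|\le(nK+1)\Delta<N$, which is (2).

Next, $w=N^{m-1}(KAe+v)$, where $v=(1,N^{-1},\dots,N^{1-m})^T$. Let $y$ be any basic solution of $Ay=v$. By (1), $\|y\|_\infty\le\Delta\le K$. Thus $w=Au$ with $u=N^{m-1}(Ke+y)\ge0$, and Proposition 3.2 applies.

Finally, $2/\epsilon_2=(4m^2M\Delta\gamma)\,K\Delta$ is an integer of polynomial length. Taking $N=2/\epsilon_2$ gives (i), and taking $N=2n/\epsilon_2$ gives (ii). ∎

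**Remark 4.3.** The number $M$ was used only as an integer upper bound on the $|A_{ij}|$. So the excluded case $m=M=1$ is covered by using $M=2$ in the constants, and (ii) then applies to every matrix.

The condition in (i) fails, with equality, in Remark 4.1(b). It holds whenever the columns of $A$ are distinct, since then

$$n\le(2M+1)^m\le3^mM^m<4m^2\,m!\,M^m=4m^2\Delta .$$

Hence the constants of [5] are valid as printed when $m\ge2$ and no column is repeated.

**Remark 4.4.** The definition of an optimal basis in [5] asks only that $c_B^TB^{-1}b$ equal the maximum, where $c_B$ is the part of $c$ belonging to $B$. Read literally, it admits infeasible bases. The resolution claims of Theorems 3.3 and 4.2 also hold under this reading, provided that in addition $N>2m\gamma\Delta^2$. Both choices (i) and (ii) satisfy this.

To see this, let $B$ be optimal in $P(b')$ in the wider sense. By (F1), $P(b')$ has a feasible optimal basis $C$, and we know that $C$ is optimal in $P(b)$. The linear form

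$$g(v)=\det B\,\det C\,\bigl(c_B^TB^{-1}v-c_C^TC^{-1}v\bigr)$$

has integer coefficients and vanishes at $b'$. We must show that $g(b)=0$. By (1), $|g(v)|\le2m\gamma\Delta^2<N$ whenever $\|v\|_\infty\le M$. So, as in Proposition 3.1, a step with $\|d_j\|_\infty\le M$ cannot take $g$ from a nonzero value to zero.

In Theorem 3.3 every step is of this kind, so $g(b)=0$. In Theorem 4.2 every step but the first is, so $g$ vanishes on $b^{(1)},\dots,b^{(m)}$, and hence on $e_2,\dots,e_m$. The first coordinate of $b^{(1)}$ is $Nb_1+1+K(Ae)_1$, which is nonzero because $0<|1+K(Ae)_1|<N$. Therefore $b^{(1)},e_2,\dots,e_m$ span $\mathbb R^m$, and $g=0$.
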